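# Partial Correlation Inference Beyond Sparsity: A Sharp Threshold at Effective Dimension $n/\log\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhou, Shi and Sun (2026) obtained root-$n$ inference for a Gaussian partial correlation without sparsity, assuming collinear nuisance regressions and a ridge effective dimension of order $o(\sqrt n)$. We determine how large the effective dimension can be. Suppose that both regressions are carried, up to prediction error $o(n^{-1/4})$, by the population principal components with eigenvalue at least $\lambda$. If the effective dimension at $\lambda$ is at most $cn/\log\log n$, an explicit estimator is asymptotically equivalent to the sample correlation of the unobserved regression errors, and is therefore efficient. It requires no collinearity, eigengap, sample splitting, knowledge of $\lambda$, or bound on the number of covariates. The condition is needed only for a second-order effective dimension, so the usual one may far exceed $n$. Conversely, at effective dimension $Cn/\log\log n$, neither root-$n$ estimation nor root-$n$ testing is possible, even with collinear regressions and no approximation error.

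## 1 Introduction

In a Gaussian model, the partial correlation of $Y$ and $X$ given $Z\in\mathbb R^p$ is the correlation of the errors in the regressions of $Y$ and $X$ on $Z$. When $p$ exceeds the sample size $n$, least squares leaves no residuals, and inference requires additional structure. Sparsity is one such structure (Ren et al., 2015).

For dense regressions, much depends on what is known about the covariance of $Z$. Chen, Liu and Mukherjee (2024) obtained root-$n$ inference for related functionals in proportional dimension when this covariance is known, or when $p$ is a small enough fraction of $n$. Verzelen and Gassiat (2018) and Kong and Valiant (2018) proved lower bounds for explained variance when it is unknown. Lu (2026) found the minimax rate for a linear functional over well-conditioned covariances with $p/n$ bounded and above one, and this rate is slower than root-$n$. Factor models restore standard inference by separating a fixed number of eigenvalues from the rest (Bai and Ng, 2023; Liao et al., 2026).

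The closest result is that of Lin et al. (2026), who assume no eigengap. They learn one ridge direction from part of the sample and adjust for it in the remainder. At the root-$n$ scale, their theorem requires a ridge bias of order $o(n^{-1/4})$, an effective dimension $d$ with $d+\log p=o(\sqrt n)$, and rank-one alignment, meaning that the two regression vectors are collinear.

We remove the alignment condition, the restriction on $p$, and the sample split. We also replace the ridge bias by the signal below an eigenvalue cutoff, replace $d$ by a smaller second-order quantity, and raise its admissible size from $o(\sqrt n)$ to $cn/\log\log n$. A matching lower bound shows that the iterated logarithm cannot be removed. In particular, an effective dimension of order $o(n)$ does not suffice. To our knowledge this threshold is new. It contrasts with the estimation of linear functionals of a separated principal component, for which effective rank $o(n)$ is enough (Koltchinskii, Löffler and Nickl, 2020).

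Our estimator integrates the resolvent of the Gram matrix against a holomorphic filter. Contour estimators of this type go back to Mestre (2008), and Lu (2026) uses one with a deterministic filter on a disc. We first subtract a multiple of the identity from the Gram matrix, a correction related to the one Zhao (2026) studies for prediction. The new ingredient is a data-dependent, doubly exponential filter that adapts to an arbitrary spectrum. The lower bound uses moment matching, as do the lower bounds of Verzelen and Gassiat and of Kong and Valiant, but iterates it along a chain of eigenvalue blocks. Both arguments reflect a classical fact: analytic continuation along a narrow channel loses accurate digits at an exponential rate (Trefethen, 2020). Informally, the channel here has width $d/n$ and there are about $\log n$ digits, so the transition occurs when $n/d\asymp\log\log n$.

Section 2 describes the model. Section 3 constructs the procedure and states the upper and lower bounds. Section 4 discusses limitations. All proofs are in the appendices.

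## 2 Model setup and spectral quantities

### 2.1 Model setup and the inferential target

We observe $n$ independent copies of a Gaussian vector $(Y,X,Z^\top)^\top\in\mathbb R^{p+2}$ with unknown mean and positive definite covariance. Both $p$ and the distribution may depend on $n$.

For $A,B\in\{X,Y\}$, let $\sigma_{AB}=\operatorname{cov}(A,B)$. Let $\beta_A$ and $\varepsilon_A$ be the coefficient vector and the error in the population regression of $A$ on $Z$, and put $\sigma_{AB\cdot Z}=\operatorname{cov}(\varepsilon_A,\varepsilon_B)$. The target is
$$
\rho=\frac{\sigma_{XY\cdot Z}}{\sqrt{\sigma_{XX\cdot Z}\,\sigma_{YY\cdot Z}}}.
$$

Set $N=n-1$. We remove the mean by multiplying the data by a fixed $N\times n$ matrix whose rows are orthonormal and orthogonal to the constant vector. This gives $\mathbf X,\mathbf Y\in\mathbb R^N$ and $\mathbf Z\in\mathbb R^{N\times p}$, whose rows are independent centered copies of the original variables. The corresponding error vectors are $\mathbf e_X$ and $\mathbf e_Y$.

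### 2.2 Effective dimension and oracle estimation

Write $\Sigma=\operatorname{cov}(Z)=\sum_{j=1}^pt_ju_ju_j^\top$ with orthonormal $u_j$. For $\lambda>0$ and $k=1,2$, define
$$
d_k(\lambda)=\sum_{j=1}^p\Big(\frac{t_j}{t_j+\lambda}\Big)^k,
\qquad
b_A(\lambda)^2=\frac1{\sigma_{AA}}\sum_{j:\,t_j<\lambda}t_j(u_j^\top\beta_A)^2 .
$$
Here $d_1$ is the usual ridge effective dimension, and $d_2\le d_1$. The quantity $b_A(\lambda)^2$ is the fraction of the variance of $A$ explained by the components below the cutoff.

An oracle who knows $\beta_X$ and $\beta_Y$ would use
$$
\widetilde S_{AB}=\mathbf e_A^\top\mathbf e_B/N,\qquad
\widetilde\rho=\widetilde S_{XY}\big/(\widetilde S_{XX}\widetilde S_{YY})^{1/2}.
$$
If $|\rho|$ stays away from one, then $\sqrt n(\widetilde\rho-\rho)/(1-\rho^2)\xrightarrow{d}N(0,1)$. The variance $(1-\rho^2)^2$ is the information bound in the oracle's model.

## 3 Estimation and hypothesis testing by spectral weighting

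Let $K=\mathbf Z\mathbf Z^\top/N$, with eigenvalues $\ell_1,\dots,\ell_N$. We construct a symmetric matrix $\Phi$ from $K$ alone and set
$$
\widehat S_{AB}=\mathbf A^\top\Phi\,\mathbf B/N,\qquad
\widehat\rho=\widehat S_{XY}\big/(\widehat S_{XX}\widehat S_{YY})^{1/2}. \tag{1}
$$
If the $2\times2$ matrix $\widehat S$ is not positive definite, we put $\widehat\rho=0$. For $n\ge16$, the construction uses the three numbers
$$
\eta=\frac{10^{-5}}{\log\log n},\qquad \epsilon=10^{-5}\eta,\qquad \kappa=\epsilon^{1/4}.
$$

### 3.1 Weights in low-dimensional settings

If $p\le\epsilon N$, let $\Phi$ be $N/(N-p)$ times the orthogonal projection onto the kernel of $K$. Then $\widehat\rho$ is the classical sample partial correlation. This $\Phi$ annihilates the regression signal, has trace $N$, and is close to the identity in normalized Frobenius norm. The general construction reproduces these three properties approximately.

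### 3.2 Weights in high dimensions

Suppose that $p>\epsilon N$.

**Step 1: location and scale.** Let $\widehat\lambda$ be the smallest $s>0$ such that
$$
\min_{c\in\mathbb R}\sum_{i=1}^N\min\{1,(\ell_i-c)^2/s^2\}\le\epsilon N,
$$
and let $\widehat c$ be the smallest minimizer at $s=\widehat\lambda$. These exist almost surely. Indeed, the left side is continuous in $s$ and vanishes at infinity. Since the positive eigenvalues of $K$ are almost surely simple, it tends to $\min(p,N-1)>\epsilon N$ as $s\downarrow0$.

The eigenvalues $x_i$ of $M=(K-\widehat cI)/\widehat\lambda$ then satisfy
$$
\frac1N\sum_{i=1}^N\min(1,x_i^2)\le\epsilon. \tag{2}
$$

**Step 2: path.** For $\operatorname{Im}w>0$, put
$$
m(w)=\frac1N\sum_{i=1}^N\frac1{w-x_i},\qquad \zeta(w)=\frac1{m(w)}.
$$
Let $\Gamma$ be the path formed by the following three pieces, in order:

- $\Gamma_1$ is the segment from $1+\mathrm i\eta$ to $\frac14+\mathrm i\eta$;
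- $\Gamma_2$ is the segment from there to $\frac14+\mathrm i(\kappa+\frac1{16})$;
- $\Gamma_3$ is the curve $x+\mathrm i(\kappa+|x|/4)$, with $x$ decreasing from $\frac14$ to $-\infty$.

**Step 3: filter.** For real $a$, let $R_a=\{z:|\operatorname{Re}z-a|\le\eta,\ \operatorname{Im}z\ge3\eta\}$. Let $\mathcal A$ consist of those $a\in4\eta\mathbb Z\cap[\frac12,\frac34]$ for which the curve $\zeta(\Gamma)$ does not meet $R_a$. With the principal branch of the arctangent, define
$$
h(z)=\frac1{300}\sum_{a\in\mathcal A}\Big(\frac\pi2+\arctan\frac{z-a}{4\eta}\Big),\qquad
r(z)=\exp\Big\{-\frac{z^2}{\kappa^2}+e^{h(0)}-e^{h(z)}\Big\}.
$$

**Step 4: weights.** Taking imaginary parts entrywise, set
$$
\mathcal I[f]=\frac1\pi\operatorname{Im}\int_\Gamma r(\zeta(w))\,\zeta'(w)\,f(w)\,dw,
\qquad
\Phi=\mathcal I\big[(wI-M)^{-1}\big].
$$

Computing $\Phi$ takes one eigendecomposition and $N$ scalar integrals. A population component with eigenvalue $t$ enters $\widehat S$ with weight approximately $r(t/\widehat\lambda)$, and the regression errors behave like components with $t=0$. The filter equals one at zero and is negligible on $[1,\infty)$. Its singularities lie where $\zeta(\Gamma)$ does not pass, which keeps it bounded on that curve.

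### 3.3 Feasible inference

The following conditions refer to a sequence $\lambda_n>0$ that need not be known.

**Assumption 1 (Nondegeneracy).** For some $c_0>0$, we have $|\rho|\le1-c_0$ and $\sigma_{AA\cdot Z}\ge c_0\sigma_{AA}$ for $A\in\{X,Y\}$.

**Assumption 2 (Second-order complexity).** $d_2(\lambda_n)\le c_*n/\log\log n$, where $c_*=10^{-12}$.

**Assumption 3 (Spectral approximation).** $b_X(\lambda_n)+b_Y(\lambda_n)=o(n^{-1/4})$.

The basic error bound uses only the complexity condition.

**Theorem 1 (Oracle approximation).** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $p$ and the Gaussian distribution be arbitrary, and let $\lambda$ satisfy $d_2(\lambda)\le c_*n/\log\log n$. Then there is an event $\mathcal E$ of probability at least $1-1/n$ such that, for $A,B\in\{X,Y\}$,*
$$
\frac{\mathbb E\big[|\widehat S_{AB}-\widetilde S_{AB}|\,1_{\mathcal E}\big]}{\sqrt{\sigma_{AA}\sigma_{BB}}}
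\le C\Big\{b_A(\lambda)b_B(\lambda)+\frac{\kappa+b_A(\lambda)+b_B(\lambda)}{\sqrt n}\Big\}.
$$

Since $\kappa\to0$, this yields efficient inference.

**Corollary 1 (Efficient estimation).** *Under Assumptions 1–3,*
$$
\sqrt n(\widehat\rho-\widetilde\rho)=o_p(1),\qquad
\frac{\sqrt n(\widehat\rho-\rho)}{1-\widehat\rho^{\,2}}\xrightarrow{d}N(0,1).
$$
*Hence $\widehat\rho\pm z_{1-\alpha/2}(1-\widehat\rho^{\,2})/\sqrt n$ has asymptotic coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

For testing, only the product of the approximation errors needs a rate.

**Corollary 2 (Testing).** *Suppose that Assumptions 1 and 2 hold, that $b_X(\lambda_n)+b_Y(\lambda_n)\to0$, and that $\sqrt n\,b_X(\lambda_n)b_Y(\lambda_n)\to0$. If $\sqrt n\rho\to\delta\in\mathbb R$, then $\sqrt n\,\widehat\rho\xrightarrow{d}N(\delta,1)$. Thus rejecting $\rho=0$ when $\sqrt n|\widehat\rho|>z_{1-\alpha/2}$ gives asymptotic level $\alpha$ and the local power of the oracle test.*

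The next result shows that Corollary 1 covers every model for which Lin et al. establish root-$n$ inference.

**Proposition 1.** *Suppose that Assumptions 1–4 of Lin et al. (2026) hold with an evaluation sample of size $n_2\asymp n$. Then, with or without alignment, Assumptions 1–3 above hold for large $n$, for a sequence $\lambda_n$ with $d_1(\lambda_n)=o(n^{3/4})$.*

**Two explicit dense models.** First let $\Sigma=I+(\nu-1)uu^\top$, where $u$ has entries $\pm p^{-1/2}$, $p\ge n$ and $2\le\nu\le p$. Let both regression vectors be proportional to $u$, with explained variances of order one. In the theorem of Lin et al., the complexity condition forces a ridge penalty $\lambda\gg p/\sqrt n$. The ridge bias has order $\lambda/(\nu+\lambda)$, so their theorem needs $\nu\gg pn^{-1/4}$. Here $b_X(\nu)=b_Y(\nu)=0$ and $d_2(\nu)\le1+p/\nu^2$, so Assumptions 2 and 3 hold once
$$
\nu\ge C\sqrt{(p/n)\log\log n}.
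$$
For $p=n^2$, the required eigenvalue falls from more than $n^{7/4}$ to order $\sqrt{n\log\log n}$. At the latter value, $d_1(\nu)=n^{3/2-o(1)}$.

Next let $\Sigma$ have constant diagonal and eigenvalues $t_j\propto j^{-a}$, with $a>1/2$ and any $p\ge n$. Suppose that the fraction of variance explained by the components beyond the $k$th has order $k^{-s}$ for $k\le p/2$. Since $d_2(t_k)\le C_ak$, Assumptions 2 and 3 hold whenever $s>1/2$. The conditions of Lin et al. allow only $o(\sqrt n)$ eigenvalues above the penalty, and so require $s>1$.

### 3.4 Sharpness of the conditions

Assumption 2 is optimal up to the value of its constant. This remains true with $d_1$ in place of $d_2$, with no approximation error, and under alignment.

**Theorem 2 (Lower bound).** *There are an absolute constant $C_*$ and sequences $p_n\le C_*n$ and $\lambda_n>0$ with the following property. Let $\mathcal M_n$ be the class of centered Gaussian laws with $p=p_n$ that satisfy Assumption 1 with $c_0=1/2$ and*
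$$
d_1(\lambda_n)\le\frac{C_*n}{\log\log n},\qquad b_X(\lambda_n)=b_Y(\lambda_n)=0,\qquad\beta_X=\beta_Y .
$$
*Put $\Delta_n=n^{-1/2}e^{\sqrt{\log n}}$. Then every sequence of tests $T_n\in[0,1]$ satisfies*
$$
\sup_{P\in\mathcal M_n:\ \rho=0}\mathbb E_PT_n+\sup_{P\in\mathcal M_n:\ \rho\ge\Delta_n}\mathbb E_P(1-T_n)\ge1-o(1).
$$
*Consequently no estimator of $\rho$ has error $o_p(\Delta_n)$ uniformly over $\mathcal M_n$.*

The loss $e^{\sqrt{\log n}}$ exceeds every power of $\log n$. The product of the approximation errors is also unavoidable.

**Proposition 2.** *Let $0<\bar b_X,\bar b_Y\le1/2$ and $p=n+1$. Consider the Gaussian laws that satisfy Assumption 1 with $c_0=1/2$, $d_1(1)\le1$, and $b_A(1)\le\bar b_A$ for $A\in\{X,Y\}$. Over this class, the two worst-case error probabilities of any test of $\rho=0$ against $\rho=\bar b_X\bar b_Y$ sum to at least one.*

## 4 Discussion

When the regression signal lies above an eigenvalue cutoff, the boundary for root-$n$ inference is an effective dimension of order $n/\log\log n$. Below it, a single estimator attains the oracle variance. Above it, the parametric rate is lost.

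Theorem 2 is a worst-case statement about this class. It does not exclude root-$n$ inference at larger effective dimension under further restrictions, such as $p\le n/2$, an eigengap, or a signal concentrated far above the cutoff.

We have not identified the critical constant between $c_*$ and $C_*$. The constants in the construction were chosen to simplify the proofs, and $\kappa$ decreases slowly, so we make no claim about performance at moderate sample sizes. The calibration is asymptotic, and the proofs use Gaussianity. Practical tuning and non-Gaussian designs remain open.

## Appendices

Unless stated otherwise, $C$ denotes an absolute constant and $n$ is sufficiently large.

We use the rank inequality (Bai and Silverstein, 2010, Theorem A.43): if two symmetric matrices differ by a matrix of rank $k$, their eigenvalue counting functions differ by at most $k$. By integration by parts, the traces of a function $f$ of the two matrices then differ by at most $k$ times the total variation of $f$.

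### A Deterministic properties of the weights

Write $\zeta=\zeta(w)$ and $\omega=|w|/\operatorname{Im}w$. Everywhere on $\Gamma$,
$$
|w|\ge\kappa,\qquad \operatorname{Im}w\le\kappa+|\operatorname{Re}w|/4,\qquad 1\le\omega\le2/\eta, \tag{3}
$$
and $\omega\le5$ on $\Gamma_3$. Define a measure on $\Gamma$ by $d\mu=|r(\zeta)\zeta'|\,|dw|/|w|$.

**Lemma 1.** *For any symmetric $M$ satisfying (2), the following hold.*

*(a) On $\Gamma$, we have $|\zeta-w|\le|w|/100$, $\operatorname{Im}\zeta\ge\operatorname{Im}w$, and $|\zeta-\tau|\ge1/(4\omega)$ for all $\tau\ge1$.*

*(b) $\int_\Gamma\omega^3|w|^j\,d\mu\le C\kappa^j$ for $j=0,1,2$.*

*(c) $|\mathcal I[1/\zeta]-1|\le n^{-2}$, and $|\mathcal I[1/(\zeta-\tau)]|\le n^{-2}$ for all $\tau\ge1$.*

*(d) $\|\Phi\|_{\rm op}\le C$, $|N^{-1}\operatorname{tr}\Phi-1|\le n^{-2}$, and $\|\Phi-I\|_F^2\le C\kappa^2N$.*

**Proof.** *Step 1: the map $\zeta$.* Put $v(w)=N^{-1}\sum_ix_i^2/|w-x_i|^2$. For real $x$, both $|x|/\omega$ and $|w|/\omega$ are lower bounds for $|w-x|$. Hence $|x|/|w-x|\le\omega\min(1,|x|/|w|)$. By (2) and (3),
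$$
v(w)\le\epsilon\omega^2/\kappa^2=\kappa^2\omega^2\qquad(w\in\Gamma). \tag{4}
$$

Now $wm(w)-1=N^{-1}\sum_ix_i/(w-x_i)$. On $\Gamma_3$ its modulus is at most $5\kappa$, by (4). On $\Gamma_1\cup\Gamma_2$, the indices with $|x_i|\le1/8$ contribute at most $8\sqrt\epsilon$. There are at most $64\epsilon N$ other indices, and they contribute at most $128\epsilon/\eta$. Thus $|wm-1|\le1/200$ on $\Gamma$, which gives $|\zeta-w|\le|w|/100$. In particular, $\operatorname{Re}\zeta\le0.3$ on $\Gamma_2\cup\Gamma_3$.

Since the mean minimizes the mean squared deviation,
$$
\frac1N\sum_i\Big|\frac1{w-x_i}-m\Big|^2\le\frac1N\sum_i\Big|\frac1{w-x_i}-\frac1w\Big|^2=\frac{v(w)}{|w|^2}. \tag{5}
$$
Also $\operatorname{Im}\zeta/\operatorname{Im}w=|\zeta|^2N^{-1}\sum_i|w-x_i|^{-2}$, which equals one plus $|\zeta|^2$ times the left side of (5). Together with $\zeta'=-\zeta^2m'$, this gives
$$
1\le\frac{\operatorname{Im}\zeta}{\operatorname{Im}w}\le1+2v(w),\qquad
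|\zeta'|\le\frac{\operatorname{Im}\zeta}{\operatorname{Im}w}\le2\omega. \tag{6}
$$

For $\tau\ge1$, we have $|\zeta-\tau|\ge0.7$ on $\Gamma_2\cup\Gamma_3$, and $|\zeta-\tau|\ge\operatorname{Im}w\ge1/(4\omega)$ on $\Gamma_1$. This proves (a).

*Step 2: most grid points belong to $\mathcal A$.* Treating $|x_i|\le2$ and $|x_i|>2$ separately gives
$$
\int_{1/4}^1\frac{x_i^2\,dx}{(x-x_i)^2+\eta^2}\le\frac{4\pi}\eta\min(1,x_i^2).
$$
Therefore $\int_{\Gamma_1}v\,|dw|\le4\pi\epsilon/\eta$. At points of $\Gamma_1$ where $\operatorname{Im}\zeta\ge2\eta$, (6) implies $|\zeta'|\le2(\operatorname{Im}\zeta/\eta-1)\le4v$. Thus the part of $\zeta(\Gamma_1)$ at height at least $2\eta$ has length at most $16\pi\epsilon/\eta$.

Suppose that a grid point $a$ is not in $\mathcal A$. By Step 1, it is $\zeta(\Gamma_1)$ that meets $R_a$, say at $z_a$. This curve starts outside the open disc of radius $\eta$ about $z_a$, so it has length at least $\eta$ inside that disc. The discs for different $a$ are disjoint and lie above height $2\eta$. Hence at most $16\pi\epsilon/\eta^2$ grid points are excluded, and
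$$
\frac1{20\eta}\le|\mathcal A|\le\frac1{16\eta}+1. \tag{7}
$$

*Step 3: the filter.* Let $\Omega=\{\operatorname{Im}z\ge0\}\setminus\bigcup_{a\in\mathcal A}R_a$. This set is simply connected, contains $\zeta(\Gamma)$, and avoids the branch cuts of $h$.

Fix $z\in\Omega$ and $a\in\mathcal A$, and write $\xi=(z-a)/(4\eta)=x+\mathrm iy$. Then $|\xi-\mathrm i|\ge1/4$, so $|\xi+\mathrm i|\le9|\xi-\mathrm i|$. Consequently
$$
0\le\operatorname{Im}\arctan\xi=\frac14\log\Big(1+\frac{4y}{|\xi-\mathrm i|^2}\Big)\le\frac{81y}{x^2+(y+1)^2}.
$$
As $a$ varies, $x$ runs through a subset of a translate of $\mathbb Z$. The sum of a nonnegative unimodal function over such a set is at most its maximum plus its integral, which here is at most $81(\frac14+\pi)<300$. Thus $0\le\operatorname{Im}h\le1$ on $\Omega$, and so $\operatorname{Re}e^h\ge\frac12e^{\operatorname{Re}h}$.

By (7), $0\le h(0)\le8\eta|\mathcal A|/300\le1$. If $\operatorname{Re}z\ge4/5$, every arctangent has nonnegative real part, so $\operatorname{Re}h(z)\ge\pi|\mathcal A|/600\ge2\log\log n$. For $z\in\Omega$ we obtain
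$$
|r(z)|\le C\big|e^{-z^2/\kappa^2}\big|,\qquad
|r(z)|\le Ce^{-(\log n)^2/2}\big|e^{-z^2/\kappa^2}\big|\quad\text{if }\operatorname{Re}z\ge\tfrac45. \tag{8}
$$

On $\Gamma$, (3) gives $\operatorname{Re}(w^2)\ge\frac34|w|^2-4\kappa^2$. By (a), $\operatorname{Re}(\zeta^2)\ge\frac12|w|^2-4\kappa^2$, and hence $|r(\zeta)|\le Ce^{-|w|^2/(2\kappa^2)}$. The contribution of $\Gamma_3$ to the integral in (b) is therefore at most
$$
C\int_{\mathbb R}e^{-x^2/(2\kappa^2)}(\kappa+|x|)^{j-1}dx\le C\kappa^j .
$$
The contribution of $\Gamma_1\cup\Gamma_2$ is at most $C\eta^{-4}e^{-1/(32\kappa^2)}\le C\kappa^2$, since $\eta=10^5\kappa^4$. This proves (b).

*Step 4: Cauchy's formula.* For real $\tau$, a change of variable gives
$$
\mathcal I\Big[\frac1{\zeta-\tau}\Big]=\frac1\pi\operatorname{Im}\int_{\zeta(\Gamma)}\frac{r(z)}{z-\tau}\,dz .
$$
Extend this path by the horizontal ray from $+\infty$ to its starting point $\zeta(1+\mathrm i\eta)$. On the ray, $\operatorname{Re}z\ge0.98$ and $\eta\le\operatorname{Im}z\le0.02$. By (8), the extension changes the integral by at most $C\eta^{-1}e^{-(\log n)^2/2}$.

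Deform the extended path within $\Omega$ to the real axis, traversed from right to left, with a small upper semicircle around $\tau$. The Gaussian factor in (8) makes the connecting pieces at both ends vanish. Since $r$ is real on the real axis, only the semicircle contributes to the imaginary part, and its contribution tends to $\pi r(\tau)$ as it shrinks. Now $r(0)=1$, and (8) bounds $r(\tau)$ for $\tau\ge1$. This proves (c).

*Step 5: the matrix $\Phi$.* Since $\|(wI-M)^{-1}\|_{\rm op}\le\omega/|w|$, (b) gives $\|\Phi\|_{\rm op}\le C$. The trace bound follows from $N^{-1}\operatorname{tr}\Phi=\mathcal I[m]=\mathcal I[1/\zeta]$. Finally, by (4), (5) and (b),
$$
N^{-1/2}\big\|\Phi-\mathcal I[m]I\big\|_F\le\frac1\pi\int_\Gamma\sqrt v\,d\mu\le C\kappa .
$$
This proves (d). ∎

### B Proof of Theorem 1

Rescale the responses so that $\sigma_{XX}=\sigma_{YY}=1$. The vectors $g_j=t_j^{-1/2}\mathbf Zu_j$ are independent $N(0,I_N)$, they are independent of the errors, and $K=N^{-1}\sum_jt_jg_jg_j^\top$.

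Assume first that $p>\epsilon N$, and define $\mathcal E=\{\widehat\lambda\le\lambda\}$. Both $\mathcal E$ and $\Phi$ are determined by $K$.

**Lemma 2.** $\Pr(\mathcal E^c)\le\exp(-\epsilon^2N/32)\le1/n$.

**Proof.** Set
$$
K_0=\frac1N\sum_{t_j<\lambda}t_jg_jg_j^\top,\qquad c=\frac1N\sum_{t_j<\lambda}t_j,\qquad f(x)=\min\Big\{1,\frac{(x-c)^2}{\lambda^2}\Big\},
$$
and let $F=\operatorname{tr}f(K)$. Since $f$ has total variation $2$, the rank inequality gives
$$
F\le\|K_0-cI\|_F^2/\lambda^2+2\,\#\{j:t_j\ge\lambda\}.
$$
Using $\mathbb E\|g_jg_j^\top-I\|_F^2=N^2+N$, we find
$$
\mathbb EF\le2\sum_j\min(1,t_j^2/\lambda^2)\le8d_2(\lambda)\le\epsilon N/2 .
$$

Changing one row of $\mathbf Z$ changes $K$ by a matrix of rank at most two, and hence changes $F$ by at most $4$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr(F>\mathbb EF+u)\le e^{-u^2/(8N)}$. Take $u=\epsilon N/2$, and note that $F\le\epsilon N$ implies $\widehat\lambda\le\lambda$. ∎

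The next lemma is a leave-one-out estimate. Summation by parts makes it uniform in the spectral parameter, which is why the location, scale and filter may all depend on the data.

**Lemma 3.** *Let $t_j\ge\lambda$ and $K_j=K-t_jg_jg_j^\top/N$. Suppose that either $f=g_j$, or $f\sim N(0,I_N)$ and $(f,K_j)$ is independent of $g_j$. Then*
$$
\mathbb E\big[(f^\top\Phi g_j/N)^2\,1_{\mathcal E}\big]\le C\kappa^2/N .
$$

**Proof.** Work on $\mathcal E$, where $\tau=t_j/\widehat\lambda\ge1$. Put $M_j=(K_j-\widehat cI)/\widehat\lambda$. Let $o_1,\dots,o_N$ be orthonormal eigenvectors of $K_j$, ordered by eigenvalue and chosen as a function of $K_j$. They are also ordered eigenvectors of $M_j$. Define
$$
V=1+\frac1{\sqrt N}\max_k\Big|\sum_{i\le k}\{(o_i^\top g_j)^2-1\}\Big|,\qquad
V_f=\frac1{\sqrt N}\max_k\Big|\sum_{i\le k}(o_i^\top f)(o_i^\top g_j)\Big| ,
$$
where $V_f$ is used only in the case $f\ne g_j$. By Doob's maximal inequality, each moment of $V$ is bounded uniformly in $N$, and $\mathbb EV_f^2\le4$.

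On the real line, $x\mapsto1/(w-x)$ has maximum modulus $1/\operatorname{Im}w$ and total variation $\pi/\operatorname{Im}w$. Put $q(w)=N^{-1}g_j^\top(wI-M_j)^{-1}g_j$. Summation by parts and the rank inequality give, simultaneously for all $w$ in the upper half-plane,
$$
|q-m|\le\frac{CV}{\sqrt N\operatorname{Im}w},\qquad
\frac{|f^\top(wI-M_j)^{-1}g_j|}N\le\frac{CV_f}{\sqrt N\operatorname{Im}w}. \tag{9}
$$

Suppose that $V\le N^{1/4}$. We have $1-\tau m=(\zeta-\tau)/\zeta$ and $|\zeta-\tau|\ge\tau\operatorname{Im}\zeta/|\zeta|$. Hence, on $\Gamma$,
$$
\frac{\tau|q-m|}{|1-\tau m|}\le|q-m|\frac{|\zeta|^2}{\operatorname{Im}\zeta}\le\frac{CV\omega^2}{\sqrt N}\le\frac12 .
$$
Lemma 1(a) now yields
$$
|1-\tau q|^{-1}\le2|1-\tau m|^{-1}\le C|w|\omega . \tag{10}
$$

By the Sherman–Morrison formula, $(wI-M)^{-1}g_j=(wI-M_j)^{-1}g_j/(1-\tau q)$. Combining this with (9) and (10) gives
$$
\Big|\frac{g_j^\top(wI-M)^{-1}g_j}N-\frac1{\zeta-\tau}\Big|
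=\frac{|q-m|}{|1-\tau q|\,|1-\tau m|}\le\frac{CV|w|\omega^3}{\sqrt N},
$$
and, for $f\ne g_j$,
$$
\frac{|f^\top(wI-M)^{-1}g_j|}N\le\frac{CV_f\,\omega^2}{\sqrt N}.
$$
Integrating against $|r(\zeta)\zeta'|\,|dw|=|w|\,d\mu$ and using Lemma 1(b) and (c), we obtain
$$
|g_j^\top\Phi g_j|/N\le CV\kappa^2/\sqrt N+n^{-2},\qquad
|f^\top\Phi g_j|/N\le CV_f\,\kappa/\sqrt N .
$$

If instead $V>N^{1/4}$, Lemma 1(d) gives $|f^\top\Phi g_j|/N\le C\|f\|\,\|g_j\|V^4/N^2$ in both cases. By Hölder's inequality, this bound has second moment $O(N^{-2})$. The lemma follows. ∎

**Completion of the proof.** Put $\theta_{Aj}=\sqrt{t_j}\,u_j^\top\beta_A$ and $b_A=b_A(\lambda)$. Write
$$
\mathbf A=\mathbf e_A+\mathbf l_A+\mathbf h_A,\qquad
\mathbf l_A=\sum_{t_j<\lambda}\theta_{Aj}g_j,\qquad
\mathbf h_A=\sum_{t_j\ge\lambda}\theta_{Aj}g_j .
$$
Then
$$
\begin{aligned}
N(\widehat S_{AB}-\widetilde S_{AB})={}&\mathbf e_A^\top(\Phi-I)\mathbf e_B
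+(\mathbf e_A^\top\Phi\mathbf l_B+\mathbf l_A^\top\Phi\mathbf e_B)+\mathbf l_A^\top\Phi\mathbf l_B\\
&+\mathbf h_A^\top\Phi\mathbf B+(\mathbf e_A+\mathbf l_A)^\top\Phi\mathbf h_B .
\end{aligned}
$$

Given $\mathbf Z$, the first term has mean $\sigma_{AB\cdot Z}\operatorname{tr}(\Phi-I)$ and variance at most $2\|\Phi-I\|_F^2$. By Lemma 1(d), its $L^1$ norm is at most $C\kappa\sqrt N$.

We have $\mathbb E\|\mathbf l_A\|^2=Nb_A^2$ and $\|\Phi\|_{\rm op}\le C$. Conditioning on $\mathbf Z$ shows that the second term has $L^1$ norm at most $C\sqrt N(b_A+b_B)$. By the Cauchy–Schwarz inequality, the third has $L^1$ norm at most $CNb_Ab_B$.

For the fourth term, write $\mathbf e_B=\theta_{B0}g_0$ with $g_0\sim N(0,I_N)$, so that $\sum_{i\ge0}\theta_{Bi}^2=1$. With $T_{ij}=1_{\mathcal E}\,g_i^\top\Phi g_j$,
$$
1_{\mathcal E}\,\mathbf h_A^\top\Phi\mathbf B=\sum_{j:\,t_j\ge\lambda}\ \sum_{i=0}^p\theta_{Aj}\theta_{Bi}T_{ij}.
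$$
Lemma 3 gives $\mathbb ET_{ij}^2\le C\kappa^2N$ for every term. Since $\sum_j|\theta_{Aj}\theta_{Bj}|\le1$, the terms with $i=j$ have total $L^1$ norm at most $C\kappa\sqrt N$.

Changing the sign of a single $g_i$ preserves the joint law and leaves $\Phi$ and $\mathcal E$ unchanged. Thus off-diagonal terms belonging to different unordered pairs $\{i,j\}$ are orthogonal in $L^2$. Each pair occurs at most twice, so the off-diagonal sum has second moment at most $C\kappa^2N$. The fifth term is bounded in the same way, with $A$ and $B$ interchanged. Dividing by $N$ proves the theorem for $p>\epsilon N$.

If $p\le\epsilon N$, let $\mathcal E$ be the whole sample space. Then $\Phi g_j=0$ for all $j\ge1$, so only the first term remains. Its bound still holds, because $\operatorname{tr}\Phi=N$ and $\|\Phi-I\|_F^2=Np/(N-p)\le2\epsilon N$. ∎

### C Proofs of the corollaries and Proposition 1

**Proof of Corollaries 1 and 2.** Normalize $\sigma_{XX}=\sigma_{YY}=1$. Under Assumptions 2 and 3, Theorem 1 gives $\widehat S-\widetilde S=o_p(n^{-1/2})$. By Assumption 1, the eigenvalues of $\widetilde S$ are bounded away from zero and infinity with probability tending to one. The correlation is a Lipschitz function of the matrix on such a set, so $\widehat\rho-\widetilde\rho=o_p(n^{-1/2})$. Corollary 1 follows from the central limit theorem for $\widetilde\rho$.

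Under the conditions of Corollary 2, the off-diagonal entry of $\widehat S-\widetilde S$ is $o_p(n^{-1/2})$ and the diagonal entries are $o_p(1)$. Since $\widetilde S_{XY}=O_p(n^{-1/2})$, we again have $\sqrt n(\widehat\rho-\widetilde\rho)=o_p(1)$. Finally, $\sqrt n\,\widetilde\rho\xrightarrow{d}N(\delta,1)$. ∎

**Proof of Proposition 1.** Let $D=\operatorname{diag}(\Sigma)$, $\gamma=\sigma_{XY\cdot Z}/\sigma_{XX\cdot Z}$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. The assumptions of Lin et al. provide constants $0<c_1<C_1$ such that
$$
c_1I\preceq D\preceq C_1I,\qquad \max(\sigma_{XX},\sigma_{YY})\le C_1,\qquad
\min\{\sigma_{XX\cdot Z},(1-\rho^2)\sigma_{YY\cdot Z}\}\ge c_1 .
$$
These imply our Assumption 1 and $|\gamma|\le C$, where $C$ may now depend on $c_1$ and $C_1$. When $n_2\asymp n$, their ridge penalty $\lambda$ also satisfies
$$
\operatorname{tr}\{\Sigma(\Sigma+\lambda D)^{-1}\}=o(\sqrt n),\qquad
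b:=\max_{u\in\{\beta_X,\ \beta_Y-\gamma\beta_X\}}\|u-(\Sigma+\lambda D)^{-1}\Sigma u\|_\Sigma=o(n^{-1/4}).
$$

Take $\lambda_n=\lambda n^{-1/4}$. The trace above is at least $d_1(C_1\lambda)$, so
$$
d_2(\lambda_n)\le d_1(\lambda_n)\le C_1n^{1/4}d_1(C_1\lambda)=o(n^{3/4}).
$$

For either choice of $u$, put $w=(\Sigma+\lambda D)^{-1}\Sigma u$. Then $\lambda Dw=\Sigma(u-w)$, and hence $c_1\lambda\|w\|^2\le\|w\|_\Sigma\,b\le Cb$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $\lambda_n$. Then
$$
\|\Pi u\|_\Sigma\le b+\sqrt{\lambda_n}\,\|w\|\le b+C\sqrt{bn^{-1/4}}=o(n^{-1/4}).
$$
Since $\gamma$ is bounded, the same bound holds for $\beta_Y$. This gives Assumption 3. ∎

### D Proofs of the lower bounds

Notation in this appendix is independent of Appendices A–C. Let $B$ be a large absolute constant, and set
$$
\theta^2=\frac1{\sqrt n\log n},\qquad L=\Big\lfloor\frac{\log\log n}8\Big\rfloor,\qquad I_l=[l^2,(l+1)^2]\quad(0\le l\le L).
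$$
For $1\le l\le L$, put $s_l=(l+1)^2$ and $m_l=\lceil Bn/l^2\rceil$.

We consider laws of pairs consisting of a symmetric $n\times n$ matrix and a vector in $\mathbb R^n$. With independent standard normal vectors $\xi_{li}$, $e$ and $g$, define
$$
G=\operatorname{Law}\Big(\sum_{l=1}^Ls_l\sum_{i=1}^{m_l}\xi_{li}\xi_{li}^\top,\ \sqrt{1-\theta^2}\,e\Big),\qquad
J_t=\operatorname{Law}(t\,gg^\top,\ \theta g).
$$
The pair represents a Gram matrix and a response. Convolution with $J_t$ adds a covariate of variance $t$ that explains variance $\theta^2$ of the response. Convolution with $J_0$ adds the same amount of noise.

For a finitely supported signed measure $\chi$, let $J_\chi=\int J_t\,d\chi(t)$. We write $\|\cdot\|$ for the total variation norm. Convolution with a probability measure does not increase this norm.

**Lemma 4.** *Let $1\le l\le L$ and $1\le D\le n/8$. If $\chi$ is supported on $I_{l-1}\cup I_l$ and annihilates all polynomials of degree less than $D$, then $\|G*J_\chi\|\le C\,44^{-D}\|\chi\|$.*

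**Proof.** It suffices to keep only block $l$ in $G$. Write $m=m_l$, $s=s_l$ and $R=44$. We may assume that $\chi$ has no atom at zero. Otherwise, move its atoms by $t\mapsto(1-\delta)t+\delta s$, which preserves the hypotheses, and let $\delta\downarrow0$. The bound passes to the limit because total variation is lower semicontinuous under weak convergence.

For $t>0$ in $I_{l-1}\cup I_l$, put $h=t/s-1\in(-1,0]$ and $a=\theta\sqrt{1+h}$. Then
$$
|h|\le4/l,\qquad u:=a^2+|h|<1,\qquad u\le5/l .
$$
For a unit vector $v\in\mathbb R^{m+1}$, let $(\mathbf U,\mathbf V)\in\mathbb R^n\times\mathbb R^{n\times(m+1)}$ have independent rows with law $N(0,I+A)$, where
$$
A=\begin{pmatrix}0&av^\top\\ av&hvv^\top\end{pmatrix}.
$$
For every $v$, the pair $(s\mathbf V\mathbf V^\top,\mathbf U)$ has law $G*J_t$. Average the law of $(\mathbf U,\mathbf V)$ over uniform $v$, and let $\Lambda_t$ be its density with respect to the standard normal law $Q$. Then $\|G*J_\chi\|\le\|\int\Lambda_t\,d\chi\|_{L^2(Q)}$.

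The nonzero eigenvalues of $A$ solve $y^2-hy-a^2=0$, so $u<1$ implies $\|A\|_{\rm op}<1$. For two such matrices $A$ and $A'$, a Gaussian integral shows that the one-observation likelihood ratios have inner product $\det(I-AA')^{-1/2}$. With $x=v^\top v'$, a $2\times2$ computation gives $\det(I-AA')=(1-aa'x)^2-hh'x^2$. Therefore
$$
\langle\Lambda_t,\Lambda_{t'}\rangle=\mathbb E_x\{(1-aa'x)^2-hh'x^2\}^{-n/2}=\sum_{i,j\ge0}c_{ij}(aa')^{2i}(hh')^j,
$$
where, in terms of rising factorials,
$$
c_{ij}=\frac{(n/2)_j}{j!}\,\frac{(n+2j)_{2i}}{(2i)!}\,\mathbb Ex^{2i+2j}\ge0 .
$$
The expansion converges absolutely since $aa'+\sqrt{hh'}\le\sqrt{uu'}<1$. Odd powers of $x$ vanish by symmetry.

It follows that $\|\int\Lambda_t\,d\chi\|_{L^2(Q)}^2=\sum_{i,j}c_{ij}(\int a^{2i}h^jd\chi)^2$. The function $a^{2i}h^j$ is a polynomial in $t$ of degree $i+j$, so the terms with $i+j<D$ vanish. By Minkowski's inequality, it remains to prove, for each $t$, that
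$$
T:=\sum_{i+j\ge D}c_{ij}a^{4i}h^{2j}\le CR^{-2D}. \tag{11}
$$

Let $F(y)=\{(1-a^2y)^2-h^2y^2\}^{-n/2}=\sum_kf_ky^k$. All $f_k$ are nonnegative, so
$$
T\le\mathbb E\sum_{k\ge2D}f_k|x|^k\le R^{-2D}\,\mathbb E\big[F(R|x|);\,Ru|x|\le\tfrac12\big]+\mathbb E\big[F(|x|);\,Ru|x|>\tfrac12\big].
$$

On the first event,
$$
\log F(R|x|)\le2nRa^2|x|+4nR^2h^2x^2\le1+\Big(n^2R^2\theta^4+\frac{64R^2n}{l^2}\Big)x^2\le1+\frac{mx^2}4,
$$
provided that $B\ge512R^2$. Here we used $n^2\theta^4=n/(\log n)^2=o(m)$, uniformly in $l\le L$. The even moments of $\sqrt m\,x$ are at most those of a standard normal variable, so $\mathbb Ee^{mx^2/4}\le\sqrt2$. The first expectation is thus at most $e\sqrt2$.

The second event is empty unless $l<10R$. In that case $m\ge Bn/(100R^2)$, and the event implies $|x|>1/(2R)$. Factoring the quadratic in $F$ gives $F(|x|)\le(1-|x|)^{-n}\le2^n(1-x^2)^{-n}$. The density of $x$ is at most $C\sqrt m\,(1-x^2)^{(m-2)/2}$. For $B$ large enough, the second expectation is therefore at most
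$$
C\sqrt m\,2^n\Big(1-\frac1{4R^2}\Big)^{(m-2)/2-n}\le e^{-n}\le R^{-2D}.
$$
This proves (11). ∎

We now move a point mass from $0$ to $I_L$, one interval at a time. The degree of moment matching grows geometrically with the number of steps and must remain $o(\log n)$. This is the source of the iterated logarithm.

**Lemma 5.** *There are a number $H$ with $1\le H\le n^{o(1)}$ and finitely supported probability measures $\pi_0$ on $I_L$ and $\pi_1$ on $\{0\}\cup I_L$ such that $\pi_1\{0\}=1/H$ and*
$$
\|G*J_{\pi_0}-G*J_{\pi_1}\|\le CH^{-1}\exp\{-\tfrac12(\log n)^{2/3}\}.
$$

**Proof.** Consider Lagrange interpolation at the $D$ points $y_i=l^2+i|I_l|/D$, $1\le i\le D$, with basis polynomials $P_i$. For $t\in I_{l-1}$ we have $|t-y_i|\le2|I_l|$, and so
$$
\sum_{i=1}^D|P_i(t)|\le\sum_{i=1}^D\frac{(2D)^{D-1}}{(i-1)!\,(D-i)!}=\frac{(4D)^{D-1}}{(D-1)!}\le(4e)^D\le11^D .
$$
The measure $\delta_t-\sum_iP_i(t)\delta_{y_i}$ annihilates polynomials of degree less than $D$ and has norm at most $2\cdot11^D$.

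Put $D_l=4^{l-1}\lceil(\log n)^{2/3}\rceil$. Then $D_L=o(\log n)$ and $\sum_{k<l}D_k\le D_l/3$. Start with $\nu_0=\delta_0$. Obtain $\nu_l$ from $\nu_{l-1}$ by replacing each $\delta_t$ with $\sum_iP_i(t)\delta_{y_i}$, using $D=D_l$. Each $\nu_l$ is supported on $I_l$ and has total mass one. Moreover,
$$
\|\nu_{l-1}\|\le11^{D_l/3},\qquad \|\nu_L\|\le11^{4D_L/3}=n^{o(1)}.
$$
By Lemma 4 and the inequality $11^{1/3}/4<e^{-1/2}$,
$$
\|G*J_{\nu_L-\delta_0}\|\le C\sum_{l=1}^L4^{-D_l}11^{D_l/3}\le Ce^{-D_1/2}.
$$

Let $\nu_L=\nu^+-\nu^-$ be the Jordan decomposition. Take $H=\|\nu^+\|=1+\|\nu^-\|$, $\pi_0=\nu^+/H$ and $\pi_1=(\delta_0+\nu^-)/H$. ∎

**Proof of Theorem 2.** Set $\lambda_n=L^2$ and $q=\lceil He^{2\sqrt{\log n}}\rceil=n^{o(1)}$. For $k=0,1$, we define a prior on Gaussian models. Draw $t_1,\dots,t_q$ independently from $\pi_k$. Given these values, generate each observation from independent standard normal variables $e,e',g_0,\dots,g_q$ by
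$$
U=\sqrt{1-\theta^2}\,e+g_0+\theta\sum_{i=1}^qg_i,\qquad
V=\sqrt{1-\theta^2}\,e',\qquad
X=\frac{U+V}{\sqrt2},\qquad Y=\frac{U-V}{\sqrt2}.
$$
The covariate vector has the following coordinates:

- for each $1\le l\le L$, $m_l$ coordinates of variance $s_l$, independent of everything else;
- the coordinate $\sqrt{\lambda_n}\,g_0$;
- for each $1\le i\le q$, the coordinate $\sqrt{t_i}\,g_i$ if $t_i>0$, and an independent $N(0,\delta_n)$ coordinate if $t_i=0$.

Here $\delta_n>0$ is chosen below. Finally, rotate the covariates by a Haar orthogonal matrix, drawn once as part of the prior.

*Membership in $\mathcal M_n$.* The dimension $p_n=\sum_lm_l+q+1$ is the same under both priors and is at most $Cn$. The regression vectors are equal, and they involve only eigenvalues at least $\lambda_n$. Since $q\theta^2\to0$, the response variances tend to $3/2$, the residual variances tend to one, and $\rho\to0$, all uniformly. Also
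$$
d_1(\lambda_n)\le\sum_{l=1}^L\frac{m_ls_l}{L^2}+q+1\le\frac{5Bn}L .
$$
Thus both priors are supported on $\mathcal M_n$ for a suitable $C_*$.

*Separation.* With $S=\#\{i:t_i=0\}$,
$$
\rho=\frac{\theta^2S}{2(1-\theta^2)+\theta^2S}.
$$
Under the first prior, $\rho=0$. Under the second, $S$ is binomial with mean at least $e^{2\sqrt{\log n}}$. With probability tending to one, it follows that $\rho\ge\theta^2e^{2\sqrt{\log n}}/6\ge\Delta_n$.

*Indistinguishability.* Let $\mathbf Z$ and $\mathbf U$ collect all $n$ observations. Two $n\times p_n$ matrices with the same Gram matrix differ by right multiplication by an orthogonal matrix. Because of the Haar rotation, the data can therefore be generated from $(\mathbf Z\mathbf Z^\top,\mathbf U)$ by a randomization that is the same under both priors.

If $\delta_n$ were zero, this pair would have law
$$
G*J_{\pi_k}^{*q}*\operatorname{Law}(\lambda_ngg^\top,g).
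$$
Replacing the $q$ factors one at a time and applying Lemma 5 bounds the distance between these two laws by
$$
q\,\|G*J_{\pi_0}-G*J_{\pi_1}\|\le C\exp\{2\sqrt{\log n}-\tfrac12(\log n)^{2/3}\}\longrightarrow0 .
$$
Since $m_1\ge n$, the law $G$ has a Lebesgue density. Translation is continuous in $L^1$, so we can choose $\delta_n>0$ small enough to change each law by at most $1/n$ in total variation.

The two average error probabilities of any test thus sum to at least $1-o(1)$. Together with the separation, this proves the testing bound. The estimation bound follows by thresholding an estimator at $\Delta_n/2$. ∎

**Proof of Proposition 2.** With independent standard normal variables $g,g',e_X,e_Y$, let $A=\bar b_Ag+(1-\bar b_A^2)^{1/2}e_A$ for $A\in\{X,Y\}$. Let $Z$ have $n$ coordinates of variance $1/(n+1)$, independent of everything else. Its last coordinate is $\sqrt\delta\,g$ under the null and $\sqrt\delta\,g'$ under the alternative, where $0<\delta\le1/(n+1)$. Both models, and all rotations of their covariates, belong to the stated class. Their partial correlations are $0$ and $\bar b_X\bar b_Y$.

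After a Haar rotation, it suffices to compare the laws of $(\mathbf Z\mathbf Z^\top,\mathbf X,\mathbf Y)$. The first $n$ coordinates contribute an independent Wishart matrix with a Lebesgue density. As $\delta\downarrow0$, continuity of translation in $L^1$ shows that both laws converge in total variation to the same limit. The claim follows. ∎
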